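\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
\textbf{Sharp Limits on the Calibration of Time and Space Varying Copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Abstract}
Crane's dynamic $n$-copula couples individually Markov diffusions through
correlations that each depend on two coordinates. For smooth, uniformly
elliptic models with unit volatilities, the bivariate distributions at all
times determine the model. We measure how unstable this determination is.
Suppose the $k$-variate distributions of two models agree within $\eps$ at all
times, where $2\le k<n$ and the coefficients need not obey bounds uniform in
$\eps$. As $\eps\to0$, the largest distance between the two $n$-copulas tends to
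a limit which is $\exp(-\Theta(k^2/n))$ up to constant factors. This holds even
for time homogeneous models with identical marginal dynamics. For time
dependent models the limit is exactly the worst case over all static
distributions. At the independence copula, in contrast, we prove an error bound
of order $\sqrt\eps$, whose exponent is sharp for time dependent models.

\section{Introduction and motivation}
The individually Markov model of Crane~\cite{Cr} is assembled from pairs, and
exact bivariate data identify it completely. This would be a great advantage
over static copulas if it survived small errors in the data. We show that in
general it does not, even when all groups of $k$ names are fitted. More
precisely, we
\begin{description}
\item[(a)] prove that, with time dependent coefficients, the worst error in the
$n$-copula is exactly the same as with no model at all,
\item[(b)] prove that, in Crane's time homogeneous setting, the worst error
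still has order $\exp(-\Theta(k^2/n))$, so that for $k<n$ it is small if and
only if $k/\sqrt n$ is large, and
\item[(c)] prove that independence can be calibrated stably from pairs, and
find the best exponent for time dependent models.
\end{description}
Each of our examples is smooth and uniformly elliptic, but these bounds
deteriorate as the fit improves. The constructions have consequences in two
areas.
\begin{itemize}
\item \textit{Credit baskets}. Take $125$ firms, each of which defaults if its
value at maturity is below a threshold. Two time dependent models can agree to
any prescribed accuracy on all univariate and bivariate distributions at all
times, while the probability of no default is above $0.96$ in one and below
$0.01$ in the other.
\item \textit{Sticky particles}. Every driftless Howitt--Warren $n$-point
motion started at the origin is, in a moving frame, a limit of smooth time
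homogeneous models of Crane's type.
\end{itemize}

\subsection{Notation and Definitions}
We write $\nabla_t$, $\nabla_i$, $\nabla_{ij}$ for partial derivatives in $t$,
$x_i$ and $(x_i,x_j)$. Also $\|\cdot\|$ is the supremum norm, $\Phi$ is the
standard normal distribution function and $\one=(1,\ldots,1)$. A function is
called \textit{smooth} if it and each of its derivatives are bounded.\\

\textbf{Definition 1}. \textit{Model}. A model is a diffusion $X(t)\in\Real^n$,
$0\le t\le1$, with $X(0)=0$ and
\begin{equation}\label{model}
dX_i=\mu_i(t,X_i)\,dt+dB_i,\qquad dB_i\,dB_j=\rho_{ij}(t,X_i,X_j)\,dt ,
\end{equation}
where the coefficients are smooth, $\rho_{ii}=1$, and the symmetric matrix
$\rho$ is uniformly positive definite on $[0,1]\times\Real^n$. It is
\textit{homogeneous with drift $N$} if $\rho$ does not depend on $t$ and every
$\mu_i$ is the constant $N$.\\

Homogeneous models satisfy all the assumptions of~\cite{Cr}. Smooth
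volatilities $\sigma_i(x_i)$ bounded away from zero add no generality, because
the change of variable $\int dx_i/\sigma_i$ removes them and preserves copulas.

For $S\subset\{1,\ldots,n\}$ let $H_S(t,\cdot)$ and $C_S(t,\cdot)$ be the
distribution function and the copula of $(X_i(t))_{i\in S}$. We put
$F_i=H_{\{i\}}$ and omit $S$ when it is the full set. Primes refer to a second
model. Copulas are $1$-Lipschitz in each argument, so at each time $t>0$
\begin{equation}\label{lip}
\big|\,\|C_S-C_S'\|-\|H_S-H_S'\|\,\big|\le\sum_{i\in S}\|F_i-F_i'\| .
\end{equation}

\textbf{Definition 2}. \textit{Calibration gap}. For $2\le k<n$ let
\begin{gather*}
d_k(X,X')=\max_{|S|\le k}\ \sup_{0<t\le1}\|H_S(t,\cdot)-H'_S(t,\cdot)\|,\\
\omega_{n,k}=\lim_{\eps\downarrow0}\ \sup\big\{\|C(1,\cdot)-C'(1,\cdot)\| :
X,X'\text{ models},\ d_k(X,X')\le\eps\big\}.
\end{gather*}
We define $\omega^*_{n,k}\le\omega_{n,k}$ in the same way, but require $X$ and
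$X'$ to be homogeneous with a common drift, which may depend on $\eps$.\\

\textbf{Definition 3}. \textit{Step model}. A step model is a solution of
\eqref{model} whose coefficients are smooth in $x$ and piecewise constant in
$t$, with $\rho$ only positive semidefinite.\\

We use two standard facts about convergence in law on path space.
\begin{description}
\item[(F1)] A step model is unique in law, since $\rho^{1/2}$ is Lipschitz in
$x$. If uniformly bounded coefficients converge to those of a step model,
locally uniformly in $x$ for all but finitely many $t$, then the processes
converge in law~\cite[Theorems 5.2.3 and 11.1.4]{SV}.
\item[(F2)] Suppose $X^m\to Z$ in law and each $Z_i(t)$, $t>0$, has no atoms.
Then the joint distribution functions converge uniformly in $x$ and in
$t\in[t_1,1]$, for every $t_1>0$. This follows from P\'olya's theorem along
convergent sequences of times.
\end{description}

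\subsection{Model of Galichon and Crane}
Galichon obtained an evolution equation for the copula of two diffusions, and
Crane~\cite[Theorem 5.1]{Cr} extended it to $n$ dimensions. In terms of $H$,
the equation for \eqref{model} is
\begin{equation}\label{pde}
\nabla_tH=\frac12\sum_{i,j}\rho_{ij}\nabla_{ij}H-\sum_i\mu_i\nabla_iH .
\end{equation}
It comes from integrating the forward equation over an orthant, which is
justified by the Gaussian bounds on the density and its
derivatives~\cite{Fr}. Every subvector of a model is a model, so every $H_S$
also solves \eqref{pde}. The densities $\nabla_iF_i$ and
$\nabla_{ij}H_{\{i,j\}}$ are positive. We can therefore solve the equation of
$F_i$ for $\mu_i$, and then that of $H_{\{i,j\}}$ for $\rho_{ij}$. Hence
\[
d_2(X,X')=0\quad\text{implies that $X$ and $X'$ have the same law.}
\]
Jaworski and Krzywda~\cite{JK} and Deschatre~\cite{De} later studied which
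$2$-copulas can couple two Brownian motions. Kolokoltsov and Lee~\cite{KL}
studied the multivariate Siegmund duality which \eqref{pde} expresses. We know
of no earlier estimate of the calibration gap, other than the static upper
bound below.

\subsection{Static bounds of Linial and Nisan}
Let $\gamma_{n,k}$ be the maximum of $|p(-\one)-p'(-\one)|$ over probability
laws $p,p'$ on $\{-1,1\}^n$ with the same $k$-dimensional margins. Estimating
it is the approximate inclusion-exclusion problem of Linial and
Nisan~\cite{LN}, see also~\cite{KLS}. By Buhrman et al~\cite{BCWZ}, for
$2^{-n}\le\eta\le1/3$ the indicator of a vertex of the cube is uniformly within
$\eta$ of a polynomial of degree $O(\sqrt{n\log(1/\eta)})$. Polynomials of
degree at most $k$ have the same mean under $p$ and $p'$, so
\begin{equation}\label{static}
\gamma_{n,k}\le K_2e^{-c_2k^2/n}
\end{equation}
with absolute constants $K_2,c_2>0$.

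For an example with $k=2$ and $n$ odd, take exchangeable laws as follows. Under
$p$ the number of negative signs is $(n+1)/2$ with probability $4n/(n+1)^2$,
and is $0$ otherwise. Under $p'$ it is $n$ with probability $1/(n+1)$, and is
$1$ otherwise. The first two moments agree, and hence so do the bivariate
margins. The probabilities of no negative sign are $(n-1)^2/(n+1)^2$ and $0$.
With Theorem 1 below, this gives the credit basket described above.

\subsection{Sticky motions of Howitt and Warren}
The signs of the differences $x_i-x_j$, with values in $\{-,0,+\}$, divide
$\Real^n$ into \textit{cells}. Let $L_n$ be the space of continuous functions
that are linear on each cell, and let $Df(x;v)$ be the one-sided derivative in
direction $v$. A \textit{block} of $x$ is a maximal set of indices with equal
coordinates. Given a finite measure $\nu$ on $[0,1]$, put
\[
\theta(a:b)=\int q^{a-1}(1-q)^{b-1}\nu(dq),\qquad a,b\ge1 .
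\]
Extend $\theta$ to $a,b\ge0$ by $\theta(1:0)=\theta(0:1)=\theta_0$ and
\begin{equation}\label{cons}
\theta(a:b)=\theta(a+1:b)+\theta(a:b+1).
\end{equation}
Define $\mathcal Af(x)=\sum\theta(|I|:|J|)\,Df(x;1_I-1_J)$, where the sum is
over disjoint pairs $(I,J)$ whose union is a block of $x$. This operator does
not depend on $\theta_0$. We need the following result
\cite[Theorem 2.1 and Proposition 2.1]{HW}.\\

\textbf{Howitt--Warren Theorem}. There is a continuous process $Y=Y^\nu$,
unique in law, such that $Y(0)=0$,
$d\langle Y_i,Y_j\rangle=1_{\{Y_i=Y_j\}}dt$, and
$f(Y(t))-\int_0^t\mathcal Af(Y(s))\,ds$ is a martingale for each $f\in L_n$.
Any $k$ coordinates solve the same problem in dimension $k$.\\

The coordinates are thus exchangeable standard Brownian motions, and the law of
$k$ of them depends only on the moments of $\nu$ of orders $0,\ldots,k-2$. So
for discontinuous correlations it is already known that pairs need not
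determine triples. The Tanaka flows of Le Jan and Raimond~\cite{LR} are another
instance. Neither family consists of models in the sense of Definition 1.

The closest result for smooth correlations is due to Warren~\cite{War}, who
obtained $Y^\nu$ as a limit for one particular measure $\nu$ and its multiples.
Within that family pairs still determine everything. We will obtain every
$\nu$, by allowing the correlation function to vary from pair to pair.

\section{Exact Calibration Gap for CDOs}
Say that firm $i$ defaults if $X_i(1)<0$. Our first construction assigns a
vector of signs to each excursion of one reflected Brownian motion. This idea
comes from Walsh~\cite{Wal} and from~\cite{LR}. The coordinates are time
dependent skew Brownian motions~\cite{We}, and producing skewness by a
concentrated drift is classical~\cite{Ro}.\\

\textbf{Theorem 1.} Let $2\le k<n$, and let $p,p'$ be laws on $\{-1,1\}^n$ with
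the same $k$-dimensional margins. For every $\eps>0$ there are time dependent
models $X,X'$ with $d_k(X,X')\le\eps$, such that the sign vectors of $X(1)$ and
$X'(1)$ have laws within $\eps$ of $p$ and $p'$ in total variation. Moreover,
\[
\omega_{n,k}=\gamma_{n,k}.
\]

\textbf{Proof.} Fix $t_0\in(0,1)$ and a planar Brownian motion $W=(W_1,W_2)$.
For $t\ge t_0$ let $R(t)$ be the Skorokhod reflection at zero of
$|W_1(t_0)|+W_1(t)-W_1(t_0)$. It has the law of $|W_1|$ on $[t_0,1]$. Let $E_t$
be the event that $R$ has a zero in $[t_0,t]$, and let $g_t$ be the last such
zero. For a step function $\xi:[t_0,1]\to\{-1,1\}^n$ define the continuous
process
\[
Z^\xi(t)=\begin{cases}
W_1(t)\one,& t\le t_0,\\
\operatorname{sign}(W_1(t_0))R(t)\one,& t>t_0,\text{ off }E_t,\\
\xi(g_t)R(t),& t>t_0,\text{ on }E_t .
\end{cases}
\]

\textit{Step 1. Approximation of the modulus.} Take a smooth map $e$ from
$\Real$ to the unit circle with $e(z)=(\operatorname{sign}z,0)$ for $|z|\ge1$,
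and a smooth probability density $\chi$ supported in $[-1,1]$. Consider the
step model which equals $W_1\one$ up to time $t_0$ and then solves
\[
dX_i=e(X_i/\ell)\cdot dW+\xi_i(t)\,\ell^{-2}\chi(X_i/\ell)\,dt .
\]
We let $\ell\to0$ with $\xi$ fixed. While $|X_i|>\ell$ we have $d|X_i|=dW_1$,
and the increments of $R$ dominate those of $W_1$. Going back to the last visit
to $[-\ell,\ell]$, or to $t_0$ if there is none, gives
\begin{equation}\label{dom}
|X_i|\le R+\ell .
\end{equation}
Let $[s_0,s_1]$ be an interval of constancy of $\xi$. Suppose $\xi_i=1$ there,
the other case being symmetric. Let $\psi$ vanish to the left of $-\ell$ and
satisfy $\psi''=1_{[-\ell,\ell]}$. Both $\psi'$ and the drift are nonnegative,
so Ito's formula and \eqref{dom} give
\[
\E\int_{s_0}^{s_1}1_{\{|X_i|\le\ell\}}\,dt\le2\,\E\psi(X_i(s_1))=O(\ell).
\]
By Tanaka's formula, $(|X_i|-\ell)^+$ is the Skorokhod reflection of
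\[
(|W_1(t_0)|-\ell)^++\int_{t_0}^t1_{\{|X_i|>\ell\}}\,dW_1 .
\]
Doob's inequality and continuity of the reflection map now show that
$|X_i|\to R$ uniformly, in probability.

\textit{Step 2. Approximation of the signs.} On the same interval let $\mu_i$
be the drift, and put
\[
\phi(x)=\int_x^\ell\exp\Big(-2\int_{-\infty}^y\mu_i(z)\,dz\Big)dy .
\]
Then $\phi(X_i)$ is a martingale on $[s_0,s_1]$, and
$|\phi(x)-x^-|\le2\ell+e^{-2/\ell}|x|$. Let $\tau$ be the first zero of $R$ in
the interval, or $s_1$ if there is none. We apply optional stopping between
$\tau$ and the next visit to $(-\infty,-\eta]$, capped at $s_1$. With
\eqref{dom} this gives, for each $\eta>0$,
\[
\eta\Pr\Big\{\tau<s_1,\ \min_{[\tau,s_1]}X_i\le-\eta\Big\}
\le\E[X_i(\tau)^-;\tau<s_1]+O(\ell)=O(\ell).
\]
Hence, when $\tau<s_1$, we have $X_i=|X_i|-2X_i^-\to R=Z_i^\xi$ uniformly on
$[\tau,s_1]$, in probability. Almost surely $R$ is positive at $s_0$ and on
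$[s_0,\tau)$. Since $X_i$ is continuous and $|X_i|\to R$, convergence to
$Z^\xi_i$ at $s_0$ implies uniform convergence on $[s_0,\tau]$. Induction over
the intervals proves that $X\to Z^\xi$ uniformly on $[0,1]$, in probability.

\textit{Step 3. Averaging.} Now let $\xi$ have period $\delta$ and take each
value $\zeta$ for a fraction $p(\zeta)$ of the period. For any event $A$, the
measure $\Pr\{g_t\in\cdot\,,E_t,A\}$ is absolutely continuous, by the arcsine
law. The Riemann--Lebesgue lemma for periodic functions gives
\[
\Pr\{\xi(g_t)=\zeta,\,E_t,\,A\}\to p(\zeta)\Pr\{E_t,A\}\qquad(\delta\to0).
\]
So the law of $Z^\xi(t)$ converges to the law obtained on replacing $\xi(g_t)$
by an independent sample from $p$. The $k$-dimensional margins of this limit
are the same for $p$ and $p'$.

The distribution functions converge uniformly in $x$ and $t\in[t_0,1]$, because
they are equicontinuous on $[t_0,1]\times[-\infty,\infty]^n$. Indeed, the
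oscillation of $Z_i^\xi$ on any interval is at most twice that of $R$, and
$|Z_i^\xi(t)|=R(t)$ has a uniformly bounded density and Gaussian tails.

\textit{Step 4. Choice of parameters.} Choose $t_0$ so that $\Pr\{E_1\}$ is
close to $1$. Then choose $\delta$, and then $\ell$, small enough for both $p$
and $p'$. Finally, mollify the coefficients of both step models in time on a
common scale $\eta<t_0/2$, and replace $\rho$ by $(1-\eta)\rho+\eta I$. These
operations preserve the form \eqref{model} and produce two models with the same
law on $[0,t_0/2]$. For later times we apply (F1) and (F2). This proves the
first assertion. Comparing $H(1,0)$ with $H'(1,0)$ and using \eqref{lip} gives
$\omega_{n,k}\ge\gamma_{n,k}$.

Conversely, take a sequence of pairs of models with $d_k\to0$, and any sequence
of points $x$. Along a subsequence, the laws of the sign vectors of $X(1)-x$
and $X'(1)-x$ converge to laws with the same $k$-dimensional margins. Thus
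$\limsup|H(1,x)-H'(1,x)|\le\gamma_{n,k}$, and \eqref{lip} completes the proof.
{\hfill$\square$}

\section{Calibration Gap of the Time Homogeneous Model}
The two models of Theorem 1 have different, time dependent drifts. We now
remove both features. Stickiness will be created by perturbing coalescing
Brownian motions, an idea found in other forms in~\cite{HW2} and~\cite{SS}. A
large drift will then let position serve as a clock.\\

\textbf{Theorem 2.} For every $n$ and every finite measure $\nu$ on $[0,1]$,
the process $Y^\nu$ on $[0,1]$ is a limit in law of processes $X(t)-Nt\one$,
where $X$ is a homogeneous model with drift $N$ and $N\to\infty$. If
$2\le k<n$ and $\nu,\nu'$ have the same moments of orders $0,\ldots,k-2$, then
\begin{equation}\label{transfer}
\omega^*_{n,k}\ge\sup_{x\in\Real^n}
\big|\Pr\{Y^\nu(1)\le x\}-\Pr\{Y^{\nu'}(1)\le x\}\big| .
\end{equation}

\textbf{Proof.} For $\zeta\in\{-1,1\}^n$ with $a$ positive entries put
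$w(\zeta)=\theta(a:n-a)$. We take $\theta_0$ so large that $w\ge0$. By
\eqref{cons}, the vectors that are positive on $I$ and negative on $J$ have
total weight $\theta(|I|:|J|)$. For $f\in L_n$, the derivative $Df(x;\zeta)$ is
the sum of $Df(x;\zeta1_S)$ over the blocks $S$ of $x$. This is because, for
small $\eta>0$, the points $x$ and $x+\eta\zeta1_S$ lie in the closure of the
cell of $x+\eta\zeta$. Therefore
\begin{equation}\label{gen}
\mathcal Af(x)=\sum_\zeta w(\zeta)Df(x;\zeta),\qquad\sum_\zeta w(\zeta)\zeta=0 .
\end{equation}

\textit{Step 1. Coalescence with deterministic shifts.} Let
$\zeta^1,\zeta^2,\ldots$ run cyclically through the $2^n$ sign vectors. Let
$Y^\delta$ start at $0$, jump by $2^n\delta w(\zeta^m)\zeta^m$ at each time
$m\delta$, and move as coalescing Brownian motions in between. By \eqref{gen},
the sum $c(t)$ of the jumps up to time $t$ is $O(\delta)$. The coordinates of
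$Y^\delta-c$ are standard Brownian motions, so these processes are tight. We
claim that they converge to $Y^\nu$. All estimates are on a fixed bounded time
interval, with constants independent of $\delta$.

Let $G=Y^\delta_i-Y^\delta_j$ be a gap between two coordinates. Its continuous
part has bracket $2\int1_{\{G\ne0\}}dt$, and its jumps have total size $O(1)$.
Ito's formula for the even function with second derivative $1_{[-\eta,\eta]}$,
which is $\eta$-Lipschitz, gives
\begin{equation}\label{occ}
\E\int1_{\{0<|G(s)|\le\eta\}}\,ds=O(\eta).
\end{equation}
Suppose $0<m\delta-s\le2^{n+1}\delta$, and condition on the past at time $s$.
\begin{itemize}
\item If $|G(s)|>\delta^{1/3}$, then $G(m\delta-)$ has the same sign and has
modulus above $\delta^{1/3}/2$, except with probability $O(\delta^{1/3})$. This
is Chebyshev's inequality.
\item If $G(s)=0$, then $G(m\delta-)=0$ except with probability
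$O(\delta^{1/2})$. This is clear if no jump intervenes. Otherwise, $|G|$ is a
martingale between jumps, so $\E|G((m-1)\delta)|=O(\delta)$. A gap of size $z$
survives for time $\delta$ with probability at most $z/\sqrt\delta$.
\end{itemize}
Consequently, if no gap has $0<|G(s)|\le\delta^{1/3}$, the jump of
$f(Y^\delta)$ at time $m\delta$ equals
$2^n\delta w(\zeta^m)Df(Y^\delta(s);\zeta^m)$ with probability
$1-O(\delta^{1/3})$. Both quantities are always $O(\delta)$. We sum over the
jumps of one cycle, average over $s$ in the preceding cycle, and use
\eqref{gen} and \eqref{occ}. The result is
\[
\E\Big|\sum_{m\delta\le t}\big[f(Y^\delta(m\delta))-f(Y^\delta(m\delta-))\big]
-\int_0^t\mathcal Af(Y^\delta(s))\,ds\Big|=O(\delta^{1/3}).
\]
Between jumps the process stays in the closure of one cell, where $f$ is
linear. So $f(Y^\delta)$ minus the sum of its jumps is a martingale.

Pass to a subsequence and a representation in which $Y^\delta\to Y$ locally
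uniformly, almost surely. Suppose $Y^\delta(s)$ and $Y(s)$ are within $\eta/2$
of each other but lie in different cells. Then one of them has a nonzero gap of
size at most $\eta$. By \eqref{occ} for $Y^\delta$, and dominated convergence
as $\eta\to0$ for $Y$, the expected time during which the cells differ tends to
zero. Time integrals of functions that are constant on cells therefore
converge in $L^1$. This applies to $\mathcal Af$ and to $1_{\{x_i=x_j\}}$. By
uniform integrability, the martingales above pass to the limit, as do the
martingales
\[
(Y^\delta_i-c_i)(Y^\delta_j-c_j)-\int_0^t1_{\{Y^\delta_i=Y^\delta_j\}}\,ds .
\]
The Howitt--Warren Theorem identifies $Y$ as $Y^\nu$.

\textit{Step 2. Smoothing in space.} Consider Brownian motions with the
positive semidefinite correlations $\exp(-(y_i-y_j)^2/\ell^2)$. As $\ell\to0$
they converge to coalescing Brownian motions, from any convergent sequence of
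starting points. We recall the argument for this known fact. The laws are
tight, and each gap is a martingale of constant sign. In any limit the gaps are
therefore absorbed at zero, and two coordinates have zero covariation until
they meet. L\'evy's theorem, applied between meeting times, identifies the law.

Applying this on each interval of length $\delta$, we see that $Y^\delta-c$ is
a limit of driftless step models with correlations
\[
\exp\big(-(x_i-x_j+c_i(t)-c_j(t))^2/\ell^2\big).
\]
Fix $t_0\in[0,1)$ and a Brownian motion $W$ independent of $Y^\nu$. By
translation invariance,
\[
Z^\nu(t)=W(t\wedge t_0)\one+Y^\nu((t-t_0)^+)
\]
is a limit of driftless step models with correlations $\rho_{ij}(t,x_i-x_j)$
that equal $1$ for $t<t_0$.

\textit{Step 3. Removing time.} Extend such a $\rho$ to all real times by its
end values. Take a smooth $\phi$ supported in $[-1,1]$ with $\int\phi^2=1$, and
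set
\[
\hat\rho_{ij}(x_i,x_j)=\sqrt N\int_\Real\rho_{ij}(s,x_i-x_j)\,
\phi\Big(\frac{x_i-Ns}{\sqrt N}\Big)\phi\Big(\frac{x_j-Ns}{\sqrt N}\Big)ds .
\]
This matrix is smooth and has unit diagonal. It is positive semidefinite at
every $x$, being an integral of matrices $\Lambda\rho\Lambda$ with $\Lambda$
diagonal. Let $X$ be the homogeneous model with drift $N$ and correlation
matrix $(1-1/N)\hat\rho+I/N$. The substitution $s=t+r/\sqrt N$ shows that
$\hat\rho_{ij}(Nt+y_i,Nt+y_j)$ equals
\[
\int\rho_{ij}\Big(t+\frac r{\sqrt N},y_i-y_j\Big)
\phi\Big(\frac{y_i}{\sqrt N}-r\Big)\phi\Big(\frac{y_j}{\sqrt N}-r\Big)dr .
\]
This tends to $\rho_{ij}(t,y_i-y_j)$ locally uniformly in $y$, for all but
finitely many $t$. By (F1), $X(t)-Nt\one$ converges to the step model. The case
$t_0=0$ is the first assertion.

For the second, take $t_0>0$ and construct $X,X'$ from $\nu,\nu'$ with the same
$N$. Their coefficients agree on the set $\{\max_ix_i<Nt_0-\sqrt N\}$, which
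they leave before time $t_0/2$ with probability tending to zero. Their laws on
$[0,t_0/2]$ are thus close in total variation. Any $k$ coordinates of $Z^\nu$
and $Z^{\nu'}$ have the same law, so (F2) deals with later times and
$d_k(X,X')\to0$. By \eqref{lip}, $\omega^*_{n,k}$ is at least the distance
between the distribution functions of $Z^\nu(1)$ and $Z^{\nu'}(1)$. Letting
$t_0\to0$ gives \eqref{transfer}.{\hfill$\square$}\\

It remains to find measures with many equal moments whose sticky motions
differ. We examine the rightmost particle. The choice is guided by~\cite{SSS},
where $2\int q^{-1}\nu(dq)$ appears as the speed at which the associated flow
spreads to the right.\\

\textbf{Theorem 3.} There are absolute positive constants such that, for all
$2\le k<n$,
\begin{equation}\label{order}
c_1e^{-K_1k^2/n}\le\omega^*_{n,k}\le\omega_{n,k}\le K_2e^{-c_2k^2/n}.
\end{equation}
Furthermore, for every integer $J\ge2$ and every $\eta>0$ there is
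$K=K(J,\eta)$ such that
\begin{equation}\label{large}
\omega^*_{n,k}\ge\max_{0\le u\le1}(u-u^J)-\eta\qquad\text{whenever }n\ge Kk^{2J-2}.
\end{equation}
In particular, $\omega^*_{n,k}\to1$ as $n\to\infty$ with $k$ fixed.\\

\textbf{Proof.} The upper bound follows from Theorem 1 and \eqref{static}.

\textit{Step 1. The maximum.} Let $M_m=\max_{i\le m}Y_i$, and let $r_m$ be the
number of indices $i\le m$ that attain it. The derivative of the maximum in
direction $\zeta$ is $-1$ if $\zeta$ is negative at all these indices, and is
$1$ otherwise. By \eqref{gen}, its drift is $2\theta_0-2\theta(0:r_m)$. Using
\eqref{cons} we obtain
\[
M_m=B_m+A_m,\quad A_m(t)=\int_0^t\beta(r_m(s))\,ds,\quad
\beta(r)=2\sum_{b=0}^{r-2}\int(1-q)^b\nu(dq),
\]
where $B_m$ is a martingale. By Tanaka's formula $dB_m=dY_i$, with $i$ the
least maximizing index. Hence each $B_m$ is a standard Brownian motion and
\begin{equation}\label{br}
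d\langle B_m,B_l\rangle=1_{\{M_m=M_l\}}\,dt .
\end{equation}

\textit{Step 2. The measures.} Let $d=k-1$ and take the Chebyshev nodes
$q_j=\sin^2(\pi j/2d)$, $0\le j<2d$. For $h>0$ put
\[
\nu=h\sum_{j\text{ odd}}\delta_{q_j},\qquad\nu'=h\sum_{j\text{ even}}\delta_{q_j}.
\]
Primes now refer to $\nu'$. Expanding $(1-q_j)^b=\cos^{2b}(\pi j/2d)$ in
exponentials gives
\begin{equation}\label{mom}
\int(1-q)^b(\nu'-\nu)(dq)=2dh\,4^{-b}\sum_{l\equiv d\ (\mathrm{mod}\ 2d)}\binom{2b}{b+l}.
\end{equation}
This vanishes for $b\le k-2$, so \eqref{transfer} applies. Since
$q_j\ge\min(j,2d-j)^2/d^2$ and $\nu'(\{0\})=h$, we also have
\begin{equation}\label{speed}
\beta(r)\le2\int\frac{\nu(dq)}q\le5hd^2,\qquad\beta'(r)\ge2h(r-1).
\end{equation}

\textit{Step 3. Proof of \eqref{order}.} Keeping the terms $l=\pm d$ in
\eqref{mom} and using \eqref{speed}, we find that
\[
\beta'(n)\ge(1+\kappa)\beta(n),\qquad
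\kappa=\min\Big\{1,\ \frac1d\sum_{b=d}^{n-2}4^{-b}\binom{2b}{b+d}\Big\}.
\]
In this step $c$ and $K$ denote absolute positive constants. We claim that
$\kappa\ge ce^{-Kk^2/n}$. By Stirling's formula, the term of index $b$ is at
least $cb^{-1/2}e^{-Kd^2/b}$. If $n\ge2k$, sum over $b\ge(n-2)/2$ and use
$\sqrt n/d\ge e^{-d^2/n}$. If $n<2k$, the term $b=d$ alone gives
$\kappa\ge8^{-k}\ge8^{-2k^2/n}$. This proves the claim.

Choose $h$ so that $\beta'(n)=\alpha$, where $\alpha=(\kappa/24)^{3/2}$. Then
\[
\E M_n(1)\le\beta(n)\le\alpha(1-\kappa/2).
\]
The variable $V=B_n'(1)-Y_1'(1)$ has mean zero and is at least $-\alpha$, so
$\E|V|\le2\alpha$. Also $\E V^4\le48$, and H\"older's inequality gives
$\E V^2\le6\alpha^{2/3}$. By \eqref{br} and exchangeability,
\[
\E V^2=2\int_0^1\Pr\{M_n'(s)\ne Y_1'(s)\}\,ds=2\,\E\int_0^1\Big(1-\frac{r_n'(s)}n\Big)ds .
\]
The terms in the sum defining $\beta'$ are nonincreasing, so
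$\beta'(r)\ge\alpha(r-1)/(n-1)\ge\alpha(1-2(1-r/n))$ for $r\le n$. It follows
that
\[
\E M_n'(1)\ge\alpha(1-6\alpha^{2/3})=\alpha(1-\kappa/4).
\]
Both maxima have second moment at most $4$, so their distribution functions
differ at $x$ by at most $4/x^2$. By \eqref{transfer}, they also differ by at
most $\omega^*_{n,k}$. Integrating the difference gives
\[
\frac{\alpha\kappa}4\le\E M_n'(1)-\E M_n(1)
\le\int_\Real\min\Big(\omega^*_{n,k},\frac4{x^2}\Big)dx=8\sqrt{\omega^*_{n,k}} .
\]
Thus $\omega^*_{n,k}\ge c\kappa^5$, which proves \eqref{order}.

\textit{Step 4. Proof of \eqref{large}.} This time take $h=\eta/k^2$, and fix
$x$ so that $u=\Phi(x)$ maximizes $u-u^J$. By \eqref{speed},
\begin{equation}\label{slow}
\Pr\{M_n(1)\le x\}\ge\Phi(x-5\eta)\ge u-2\eta .
\end{equation}
For a large integer $L$ put $m_j=(Lk^2)^{j-1}$, $1\le j\le J$, and suppose
$n\ge m_J$. Write $M^j,B^j,A^j,r^j$ for the quantities of Step 1 with $m=m_j$
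and the measure $\nu'$. Let $\tau_j$ be the time at which $A^j$ reaches
$\sqrt L$, capped at $1$. It is a symmetric function of the first $m_j$ paths.
For $j\ge2$, exchangeability and \eqref{speed} give
\[
\E\int_0^{\tau_j}1_{\{M^{j-1}=M^j\}}\,ds
\le\frac{m_{j-1}}{m_j}\,\E\int_0^{\tau_j}r^j\,ds
\le\frac1{Lk^2}\Big(1+\frac{\sqrt L}{2h}\Big)\le\frac1L+\frac1{2\eta\sqrt L}.
\]
Let $\tau=\min_j\tau_j$. Let $\tilde B$ follow $(B^1,\ldots,B^J)$ until $\tau$,
and continue with the increments of an independent standard Brownian motion in
$\Real^J$. For $i<j$, the equality $M^i=M^j$ implies $M^{j-1}=M^j$. By
\eqref{br}, the cross brackets of $\tilde B$ therefore tend to zero in mean as
$L\to\infty$, uniformly in $k$ and $n$. By tightness and L\'evy's theorem,
$\tilde B$ converges to a standard Brownian motion with the same uniformity.

If $M_n'(1)\le x$, then $B^j(1)\le x$ for all $j$. If in addition $\tau<1$,
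then $B^j(1)\le x-\sqrt L$ for some $j$. Hence
\[
\Pr\{M_n'(1)\le x\}\le\Pr\{\tilde B(1)\le x\one\}+J\,\Phi(x-\sqrt L)\le u^J+\eta
\]
for a suitable $L=L(J,\eta)$. With \eqref{slow} and \eqref{transfer}, this
proves \eqref{large} with $3\eta$ in place of $\eta$, which suffices.
{\hfill$\square$}

\section{Stability at the Independence Copula}
Let $\Pi$ be the product copula. A static law can be pairwise independent and
still far from $\Pi$. Here the dynamic model does better, with a bound that
does not involve its coefficients. The proof uses the dual diffusion, as
in~\cite{KL}, and the example uses a two-scale expansion in the manner
of~\cite{BLP}.\\

\textbf{Theorem 4.} If a model satisfies
$\|C_{\{i,j\}}(t,\cdot)-\Pi\|\le\eps$ for all $i\ne j$ and all $0<t\le1$, then
\[
\|C(t,\cdot)-\Pi\|\le n^3\sqrt\eps,\qquad0<t\le1 .
\]
Conversely, there is $c>0$ such that, for all $n\ge3$ and all small $\eps$,
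some driftless model with time dependent correlations satisfies the hypothesis
and has $\|C(1,\cdot)-\Pi\|\ge c\sqrt\eps$.\\

\textbf{Proof.} Fix $t$ and $x$. Let $Y(s)$, $0\le s\le t$, start at $x$ and
have drifts $-\mu_i(t-s,Y_i)$ and correlations $\rho_{ij}(t-s,Y_i,Y_j)$. By
\eqref{pde}, each $U_S(s)=H_S(t-s,Y(s))$ is a martingale with values in
$[0,1]$. Since $Y_i(t)\ne0$ almost surely, it extends continuously to $s=t$,
with $U_S(t)=\prod_{i\in S}1_{\{Y_i(t)>0\}}$. We have
$\E\langle U_i\rangle(t)\le1/4$, and so
$\E\int|d\langle U_i,U_j\rangle|\le1/4$. With $P_{ij}=\prod_{l\ne i,j}U_l$,
Ito's formula gives
\begin{equation}\label{prod}
H(t,x)-\prod_iF_i(t,x_i)=\sum_{i<j}\E\int_0^tP_{ij}\,d\langle U_i,U_j\rangle .
\end{equation}
Fix a pair and put $V=U_{\{i,j\}}-U_iU_j$. Then $|V|\le\eps$, $V(t)=0$, and
$V+\langle U_i,U_j\rangle$ is a martingale. Ito's formula for $V^2$ gives
\[
\E\langle V\rangle(t)\le2\,\E\int_0^tV\,d\langle U_i,U_j\rangle\le\eps/2 .
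\]
By the product rule for $VP_{ij}$, the corresponding term of \eqref{prod} is
\[
V(0)P_{ij}(0)+\E\int_0^tV\,dP_{ij}+\E\langle V,P_{ij}\rangle(t).
\]
Using the Kunita--Watanabe inequality, we bound its modulus by
\[
\eps+\binom{n-2}2\frac\eps4+(n-2)\sqrt{\eps/8}.
\]
We may assume $n^3\sqrt\eps\le1$. This expression is then at most
$2n\sqrt\eps$, and summing over pairs proves the first assertion.

For the converse it suffices to take $n=3$, since independent coordinates can
be added. Let $0\le\chi(t)\le1/4$ be smooth, zero on $[0,1/2]$ and positive at
$t=1$. Put
\[
A_2=\cos y\cos\tau,\qquad A_3=\sin y\sin\tau,\qquad
a_j=\big(\nabla_\tau-\tfrac12\nabla_y^2\big)A_j .
\]
Functions of $(\tau,y)$ will be evaluated at $(t/\ell^2,x_1/\ell)$. Take
$\mu=0$, $\rho_{23}=0$ and $\rho_{1j}=\chi a_j$ for $j=2,3$. Since
$|\rho_{1j}|\le3/8$, this is a model. Equation \eqref{pde} reads
$\mathcal PH=0$, where
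\[
\mathcal P=\nabla_t-\tfrac12\Delta-\rho_{12}\nabla_{12}-\rho_{13}\nabla_{13}.
\]
Up to time $1/2$ we have $H=H^0=\prod_i\Phi(x_i/\sqrt t)$. On
$[1/2,1]\times\Real^3$ define
\[
G=H^0-\frac\ell2\Big(\int_0^t\chi^2\,ds\Big)\nabla_{123}H^0 .
\]
With sums over $j,l\in\{2,3\}$ and uniform error terms, differentiation gives
\begin{gather*}
\mathcal P\Big(G+\ell^2\chi\sum_jA_j\nabla_{1j}G\Big)=-\ell E+O(\ell^2),\\
E=\tfrac12\chi^2\nabla_{123}H^0+\chi\sum_j(\nabla_yA_j)\nabla_{11j}H^0
+\chi^2\sum_{j,l}a_l(\nabla_yA_j)\nabla_{1jl}H^0 .
\end{gather*}
The mean of $a_l\nabla_yA_j$ over $(\tau,y)$ is $0$ for $j=l$ and $-1/4$ for
$j\ne l$. So $E$ is a trigonometric polynomial in $(\tau,y)$ with mean zero,
whose coefficients are smooth in $(t,x)$ and vanish at $t=1/2$. Solving one
frequency at a time, we find $Q$ of the same kind with
$(\nabla_\tau-\frac12\nabla^2_y)Q=E$. Then
\[
\tilde H=G+\ell^2\chi\sum_jA_j\nabla_{1j}G+\ell^3Q
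\]
is bounded, equals $H$ at $t=1/2$, and satisfies
$\mathcal P\tilde H=O(\ell^2)$. The maximum principle gives $H=G+O(\ell^2)$
uniformly.

The term $\nabla_{123}H^0$ vanishes when any coordinate tends to infinity, so
every bivariate copula is within $O(\ell^2)$ of $\Pi$ at all times. On the
other hand,
\[
C\big(1,\tfrac12,\tfrac12,\tfrac12\big)=H(1,0)
=\frac18-\frac{\ell}{2(2\pi)^{3/2}}\int_0^1\chi^2\,ds+O(\ell^2).
\]
It remains to take $\ell$ to be a small constant multiple of $\sqrt\eps$.
{\hfill$\square$}

\section{Conclusion}
Exact bivariate data determine the dynamic $n$-copula. With approximate data,
however accurate, and no prior bounds on the coefficients, a small error can be
guaranteed only by fitting groups of many more than $\sqrt n$ names. For time
dependent models the worst case is exactly the static one, and for time
homogeneous models it has the same exponential order. At independence, pairs
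suffice, with a square root loss. We have not determined whether
$\omega^*_{n,k}=\gamma_{n,k}$, nor the best dependence on $n$ in Theorem 4. It
would also be useful to characterize all the bivariate copula evolutions at
which calibration is stable.

\end{document}
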